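\documentclass[12pt]{article}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}

\begin{document}

\begin{center}
{\large\bf A short proof of Iiduka's bounds for Adam\\ without Lipschitz smoothness}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Iiduka bounded two inner-product performance measures for Adam on nonconvex losses whose gradients need not be Lipschitz continuous. The original proof of his main theorem follows the iterates in a time-dependent norm through five lemmas. We prove the theorem, with the same assumptions and smaller bounds, from a second-moment estimate and the Cauchy--Schwarz inequality. The parameter update of Adam is not used. The same argument gives the version for diminishing learning rates and all of the averaged bounds on the gradient measure. One telescoping sum gives the remaining averaged bounds with their stated constants, including a range of exponents in which an estimate in the original proof fails.

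\medskip
\hrule

\section{Introduction}\label{sec:1}

\subsection{Background}
Adam \cite{adam} moves along a running average $\bm{m}_k$ of stochastic gradients and rescales each coordinate using a running average of their squares. Two hyperparameters, $\beta_1$ and $\beta_2$, determine how slowly these averages forget. Reddi, Kale, and Kumar \cite{reddi} found convex problems on which Adam fails to converge. Their remedy makes the scaling factors monotone:
\begin{align}\label{mono}
\hat{v}_{k+1,i} \geq \hat{v}_{k,i} \quad \text{for every step } k \text{ and coordinate } i.
\end{align}
For methods of this kind, Alacaoglu et al.\ \cite{alacaoglu} obtained convex regret bounds with a constant $\beta_1$.

Nonconvex analyses usually assume Lipschitz smoothness or a generalization of it (see, e.g., \cite{li}). Iiduka \cite{iiduka} assumed instead that the gradients and iterates are bounded. His main theorem \cite[Theorem 3.1]{iiduka} treats Adam with constant parameters. Five further theorems treat varying parameters and Condition \eqref{mono}, and the method is reused in \cite{iiduka2} to study batch sizes. (Our references to \cite{iiduka} are to the arXiv version of June 2022.) More recently, Liu \cite{liu} proved a nonsmooth convergence rate for Adam with randomly scaled learning rates, for a different notion of stationarity.

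\subsection{Motivation}
The proof in \cite{iiduka}, which is the only one of the main theorem known to us, expands the squared distance from the iterate to a reference point in the norm defined by Adam's scaling. It extracts a term involving $\bm{m}_{k-1}$, estimates three remainders, passes from $\bm{m}_{k-1}$ to $\bm{m}_k$, and then passes from $\bm{m}_k$ to the gradient. We would like to know which of these steps the theorem needs.

\subsubsection{Performance measure}
Let $f$ be the loss, $(\bt_k)$ the iterates, and $\bt \in \mathbb{R}^d$ a reference point. The quantities studied in \cite{iiduka} are
\begin{align*}
P_k := \E\left[\bm{m}_k^\top (\bt_k - \bt)\right], \qquad
Q_k := \E\left[\nabla f(\bt_k)^\top (\bt_k - \bt)\right]
\end{align*}
and their averages $\bar{P}_K := K^{-1}\sum_{k=1}^K P_k$ and $\bar{Q}_K := K^{-1}\sum_{k=1}^K Q_k$. There, the bounds on $P_k$ and $\bar{P}_K$ are stated for stationary $\bt$. We let $\bt$ be arbitrary throughout.

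\subsection{Our results and contribution}
Let $D$ bound $\|\bt_k - \bt\|$, let $G$ bound $\|\nabla f(\bt_k)\|$, and put $S := \sqrt{\sigma^2/b + G^2}$, where $\sigma^2/b$ bounds the mini-batch variance. Both bounds in the main theorem are sums of nonnegative terms beginning with
\begin{align*}
C_1 = \frac{1}{\beta_1}\left(\frac{M}{v_*}\right)^{\frac14} DS.
\end{align*}
Here $M$ is an upper bound on the squared coordinates of the stochastic gradients, while $v_*$ is a lower bound on their running averages. Thus $v_* \leq M$, and the theorem reduces to
\begin{align}\label{whole}
P_k \leq D\sqrt{\E[\|\bm{m}_k\|^2]} \leq DS \leq C_1, \qquad
Q_k \leq DG \leq DS \leq C_1.
\end{align}
This is our main contribution. It removes the weighted norm, the distance expansion, the remainders, and both passages between directions.

We also prove the other five theorems of \cite{iiduka} (see Table \ref{table:1}). For three of them, the original proof relies on a summation estimate that is valid for only part of the stated parameter range. We cover the whole range by applying \eqref{whole} to the first $\lfloor(1-\beta_1)K\rfloor$ steps and telescoping over the rest.

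\begin{table}[htbp]
\centering
\caption{Results of \cite{iiduka} and what our proofs use}\label{table:1}
\medskip
\begin{tabular}{lll}
\toprule
Result in \cite{iiduka} & Measure & Proof given here \\
\midrule
Theorem 3.1 (main theorem) & $P_k$, $Q_k$ & \eqref{whole} \\
Theorem 3.2, Corollaries 3.1 and 3.2 & $P_k$, $Q_k$ & the same argument \\
Theorems 3.3--3.6 & $\bar{Q}_K$ & $Q_k \leq DG$ \\
Theorem 3.3 & $\bar{P}_K$ & one telescoping sum \\
Theorems 3.4--3.6 & $\bar{P}_K$ & that sum and $P_k \leq DS$ \\
\bottomrule
\end{tabular}
\end{table}

The individual ingredients are known. The estimate $\E[\|\bm{m}_k\|^2] \leq S^2$, whose short proof we include, is the first half of \cite[Lemma A.2]{iiduka}. That paper applies the Cauchy--Schwarz inequality to its remainder terms, and a comparison of $v_*$ with squared gradient coordinates appears for another purpose in \cite[Section 4]{iiduka2}. Our observation is that these facts already give the entire main theorem. The telescoping sum is the classical one of online learning \cite{zinkevich,duchi}, applied directly to $\bm{m}_k$ as in the proof of \cite[Theorem 1]{alacaoglu}. Setting aside a fixed fraction of the early steps is an idea familiar from suffix averaging \cite{rakhlin}.

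Section \ref{sec:2} fixes the setting, Section \ref{sec:3} states the results, and Section \ref{sec:4} concludes. Appendix \ref{app} contains the proofs, which use no result from the literature.

\section{Mathematical preliminaries}\label{sec:2}

\subsection{Nonconvex optimization}
We write $\mathbb{N} := \{0,1,2,\ldots\}$ and $[d] := \{1,\ldots,d\}$, and $\|\cdot\|$ is the Euclidean norm. The objective $f \colon \mathbb{R}^d \to \mathbb{R}$ is an expected or empirical loss, which may be nonconvex. It is accessed through stochastic gradients $\mathsf{G}_\xi(\cdot)$, where $\xi$ is a random sample.

\subsection{Adam}
The sampling model of \cite{iiduka} is as follows.
\begin{enumerate}
\item[(S1)] $f$ is of class $C^1$.
\item[(S2)] For a sample $\xi$ drawn at step $k$ independently of the past,
\begin{align*}
\E_\xi[\mathsf{G}_\xi(\bt_k)] = \nabla f(\bt_k), \qquad
\E_\xi\left[\|\mathsf{G}_\xi(\bt_k) - \nabla f(\bt_k)\|^2\right] \leq \sigma^2.
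\end{align*}
\item[(S3)] Step $k$ uses the mean $\bm{g}_k := b^{-1}\sum_{j=1}^b \mathsf{G}_{\xi_{k,j}}(\bt_k)$ over $b$ independent such samples.
\end{enumerate}
We need (S2) and (S3) only through their consequences
\begin{align}\label{batch}
\E[\bm{g}_k \mid \bt_k] = \nabla f(\bt_k), \qquad
\E\left[\|\bm{g}_k - \nabla f(\bt_k)\|^2\right] \leq \frac{\sigma^2}{b}.
\end{align}
In Algorithm \ref{algo}, the parameters are deterministic, and operations on vectors act coordinatewise.

\begin{algorithm}
\caption{Adam \cite{adam}, in the form studied in \cite{iiduka}}\label{algo}
\begin{algorithmic}[1]
\REQUIRE $\bt_0 \in \mathbb{R}^d$; $\alpha_0 \geq 0$ and $\alpha_k > 0$ $(k \geq 1)$; $\beta_{1k}, \beta_{2k} \in [0,1)$
\STATE $\bm{m}_{-1} := \bm{0}$, $\bm{v}_{-1} := \bm{0}$
\FOR{$k = 0,1,2,\ldots$}
\STATE $\bm{m}_k := \beta_{1k}\bm{m}_{k-1} + (1-\beta_{1k})\bm{g}_k$, \quad $\hat{\bm{m}}_k := \bm{m}_k/(1-\beta_{1k}^{k+1})$
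\STATE $\bm{v}_k := \beta_{2k}\bm{v}_{k-1} + (1-\beta_{2k})\bm{g}_k^2$, \quad $\hat{\bm{v}}_k := \bm{v}_k/(1-\beta_{2k}^{k+1})$
\STATE $\bt_{k+1} := \bt_k - \alpha_k \hat{\bm{m}}_k/\sqrt{\hat{\bm{v}}_k}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis of Adam for Nonconvex Optimization}\label{sec:3}
Fix $\bt \in \mathbb{R}^d$. Every theorem in \cite{iiduka} assumes that, for some positive constants $G$, $B$, and $D = D(\bt)$, the following hold almost surely for all $k \in \mathbb{N}$:
\begin{enumerate}
\item[(A1)] $\|\nabla f(\bt_k)\| \leq G$ and $\|\bm{g}_k\| \leq B$;
\item[(A2)] $\|\bt_k - \bt\| \leq D$.
\end{enumerate}
The bounds also involve
\begin{align*}
S := \sqrt{\frac{\sigma^2}{b} + G^2}, \quad
M := \sup_{k,i} g_{k,i}^2, \quad
v_* := \inf_{k,i} v_{k,i}, \quad
\tilde{D} := \sup_{k,i}\, (\theta_{k,i} - \theta_i)^2,
\end{align*}
where $k$ ranges over $\mathbb{N}$ and $i$ over $[d]$. As in \cite{iiduka}, we treat $M$, $v_*$, and $\tilde{D}$ as constants; any deterministic numbers that give the corresponding almost sure bounds will do. We take $v_* > 0$, since otherwise the bounds of \cite{iiduka} are infinite.

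\subsection{Bounds at a single step}

\subsubsection{Constant learning rate rule}
We begin with the parameters
\begin{align}\label{const}
\alpha_k = \alpha > 0, \qquad \beta_{1k} = \beta_1 \in (0,1), \qquad \beta_{2k} = \beta_2 \in [0,1).
\end{align}
The terms appearing in \cite[Theorem 3.1]{iiduka} are
\begin{gather*}
C_1 := \frac{D M^{\frac14} S}{v_*^{\frac14}\beta_1}, \qquad
C_2 := \frac{\alpha\sqrt{1-\beta_2^{k+1}}\, S^2}{2\sqrt{v_*}\,\beta_1(1-\beta_1^{k+1})}, \qquad
C_3 := \frac{1-\beta_1}{\beta_1} DG,\\
C_4 := (1-\beta_1) D (B+S), \qquad
C_5 := \left(\frac{1}{\beta_1} + 2(1-\beta_1)\right) D (B+S).
\end{gather*}
That theorem asserts that $P_k$ and $Q_k$ are at most the rightmost expressions below (see Appendix \ref{pf:main} for the proof).

\begin{thm}\label{thm:main}
Under (S1)--(S3), (A1), and (A2), Algorithm \ref{algo} with \eqref{const} satisfies, for every $k \in \mathbb{N}$,
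\begin{align*}
|P_k| &\leq DS \leq C_1 + C_2 + C_3 + C_4,\\
|Q_k| &\leq DG \leq C_1 + C_2 + C_3 + C_5.
\end{align*}
\end{thm}

Letting $k \to \infty$ gives \cite[Corollary 3.1]{iiduka}.

The proof does not use line 5 of Algorithm \ref{algo}. The theorem therefore holds for any update rule whose iterates meet the assumptions, including the rule $\bt_{k+1} := \bt_k$. In \cite{iiduka}, the decrease of $C_1$, $C_3$, $C_4$, and $C_5$ in $\beta_1$ is offered as support for choosing $\beta_1$ near one. The two sums never fall below $DS$, however, and this bound is valid for every $\beta_1$. Hence this theorem alone does not distinguish good hyperparameters from bad ones.

\subsubsection{Diminishing learning rate rule}
Now take $a, b_1, b_2 > 0$, $\alpha_0 = 1$, $\beta_{10} = \beta_{20} = 0$, and, for $k \geq 1$,
\begin{align}\label{dim}
\alpha_k = k^{-a}, \qquad \beta_{1k} = 1 - k^{-b_1}, \qquad \beta_{2k} = (1 - k^{-b_2})^{\frac{1}{k+1}}.
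\end{align}
The terms appearing in \cite[Theorem 3.2]{iiduka} are
\begin{gather*}
D_1 := \frac{D M^{\frac14} k^{b_1} S}{v_*^{\frac14}(k^{b_1}-1)}, \qquad
D_2 := \frac{S^2}{2\sqrt{v_*}\,(k^{b_1}-1)k^{a+\frac{b_2}{2}-2b_1}}, \qquad
D_3 := \frac{DG}{k^{b_1}-1},\\
D_4 := \frac{D(B+S)}{k^{b_1}}, \qquad
D_5 := \frac{k^{b_1^2} + 2k^{b_1} - 2}{k^{b_1}(k^{b_1}-1)} D(B+S),
\end{gather*}
where a term with a zero denominator at $k=1$ is $+\infty$. We obtain that theorem without its restriction $a - b_1 + b_2/2 > 0$ (see Appendix \ref{pf:dim} for the proof).

\begin{thm}\label{thm:dim}
Under (S1)--(S3), (A1), and (A2), Algorithm \ref{algo} with \eqref{dim} satisfies, for every $k \geq 1$,
\begin{align*}
|P_k| &\leq DS \leq D_1 + D_2 + D_3 + D_4,\\
|Q_k| &\leq DG \leq D_1 + D_2 + D_3 + D_4 + D_5.
\end{align*}
\end{thm}

In particular, the upper limits of $P_k$ and $Q_k$ are both at most $DS \leq (M/v_*)^{1/4} DS$, which implies \cite[Corollary 3.2]{iiduka}.

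\subsection{Averaged bounds under Condition \eqref{mono}}
In this subsection, $\beta_{1k} = \beta_1 \in (0,1)$. Put
\begin{align*}
U := \frac{d\tilde{D}\sqrt{M}}{2}, \qquad
V := \frac{S^2}{\sqrt{v_*}}, \qquad
\eta_k := \alpha_k\sqrt{1-\beta_{2k}^{k+1}}.
\end{align*}
Theorems 3.3--3.6 of \cite{iiduka} assume \eqref{mono} and assert that, for all $K \geq 1$,
\begin{align}\label{target}
\bar{P}_K \leq \frac{R_K}{\beta_1} + C_3 + C_4, \qquad
\bar{Q}_K \leq \frac{R_K}{\beta_1} + C_3 + C_5,
\end{align}
with the parameters and the values of $R_K$ listed in Table \ref{table:2}.

\begin{table}[htbp]
\centering
\caption{Parameters (for $k \geq 1$) in the averaged theorems of \cite{iiduka}. Here $\alpha > 0$, $\beta_2 \in [0,1)$, $a \in (0,1)$, and $b_2 \in (0,2)$. The last row requires $a + b_2/2 < 1$.}\label{table:2}
\medskip
\begin{tabular}{cccl}
\toprule
Theorem in \cite{iiduka} & $\alpha_k$ & $\beta_{2k}$ & $R_K$ \\
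\midrule
3.3 & $\alpha$ & $\beta_2$ &
$\dfrac{U(1-\beta_1^{K+1})}{\alpha\sqrt{1-\beta_2}\,K} + \dfrac{\alpha V}{2(1-\beta_1)}$ \\[4mm]
3.4 & $\alpha$ & $(1-k^{-b_2})^{\frac{1}{k+1}}$ &
$\dfrac{U}{\alpha K^{1-b_2/2}} + \dfrac{\alpha V}{(1-\beta_1)K^{b_2/2}}$ \\[4mm]
3.5 & $k^{-a}$ & $\beta_2$ &
$\dfrac{U}{\sqrt{1-\beta_2}\,K^{1-a}} + \dfrac{V}{(1-\beta_1)K^{a}}$ \\[4mm]
3.6 & $k^{-a}$ & $(1-k^{-b_2})^{\frac{1}{k+1}}$ &
$\dfrac{U}{K^{1-a-b_2/2}} + \dfrac{V}{(1-\beta_1)K^{a+b_2/2}}$ \\[3mm]
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Constant learning rate rule}
For the first row, the bound on $\bar{P}_K$ holds without the factor $1/\beta_1$ and without $C_3$ and $C_4$ (see Appendix \ref{pf:avgc} for the proof).

\begin{thm}\label{thm:avgc}
Under (S1)--(S3), (A1), (A2), and \eqref{mono}, Algorithm \ref{algo} with \eqref{const} satisfies, for every $K \geq 1$,
\begin{align*}
\bar{P}_K \leq \frac{U(1-\beta_1^{K+1})}{\alpha\sqrt{1-\beta_2}\,K} + \frac{\alpha V}{2(1-\beta_1)}.
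\end{align*}
\end{thm}

\subsubsection{Diminishing effective learning rate rule}
In the other rows, $\eta_k$ has order $k^{-p}$, where $p$ is $b_2/2$, $a$, or $a + b_2/2$. The proofs in \cite{iiduka} use the estimate $K^{-1}\sum_{k=1}^K k^{-p} \leq 2K^{-p}$. This is correct for $p \leq 1/2$, which includes the choice $p = 1/2$ recommended there. It fails for $p \in (1/2,1)$ and large $K$, because the left side is asymptotic to $K^{-p}/(1-p)$. The next theorem avoids this estimate and treats the three rows together (see Appendix \ref{pf:avgd} for the proof).

\begin{thm}\label{thm:avgd}
Assume (S1)--(S3), (A1), (A2), and \eqref{mono}. Let $\beta_{1k} = \beta_1 \in (0,1)$, let $(\alpha_k)_{k \geq 1}$ be nonincreasing, and let $(k\eta_k)_{k \geq 1}$ be nondecreasing. Then Algorithm \ref{algo} satisfies, for every $K \geq 1$,
\begin{align*}
\bar{P}_K \leq \frac{U}{K\eta_K} + \frac{V\eta_K}{1-\beta_1} + (1-\beta_1) DS.
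\end{align*}
\end{thm}

Thus Theorems 3.3--3.6 of \cite{iiduka} are true as stated (see Appendix \ref{pf:cor} for the proof).

\begin{cor}\label{cor}
Under (S1)--(S3), (A1), (A2), and \eqref{mono}, both inequalities in \eqref{target} hold for every row of Table \ref{table:2} and every $K \geq 1$.
\end{cor}

\section{Conclusion and Future Work}\label{sec:4}
The main theorem of \cite{iiduka} follows from the Cauchy--Schwarz inequality, because the first term of its bounds is already at least $DS$. Among the bounds in the six theorems of that paper, only those on $\bar{P}_K$ call for the parameter update, and one telescoping sum handles them.

To explain the choice of hyperparameters through the single-step measures, one would need bounds smaller than $DS$ and $DG$. It would be useful to identify conditions under which Adam satisfies such bounds without \eqref{mono}.

\appendix
\section{Proofs}\label{app}
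Conditions (S1)--(S3), (A1), and (A2) are in force, and inequalities between random variables hold almost surely. Theorems \ref{thm:main} and \ref{thm:dim} need only Lemma \ref{lem:cs}.

\subsection{Lemmas}

\begin{lem}\label{lem:cs}
For any parameters in Algorithm \ref{algo} and every $k \in \mathbb{N}$,
\begin{align*}
\E[\|\bm{m}_k\|^2] \leq S^2, \qquad |P_k| \leq DS, \qquad |Q_k| \leq DG.
\end{align*}
\end{lem}

\begin{proof}
By \eqref{batch} and (A1), every $j \in \mathbb{N}$ satisfies
\begin{align*}
\E[\|\bm{g}_j\|^2] = \E[\|\bm{g}_j - \nabla f(\bt_j)\|^2] + \E[\|\nabla f(\bt_j)\|^2] \leq S^2.
\end{align*}
The vector $\bm{m}_k$ is a convex combination of $\bm{0}, \bm{g}_0, \ldots, \bm{g}_k$ with deterministic weights, so $\E[\|\bm{m}_k\|^2] \leq S^2$. The Cauchy--Schwarz inequality and (A2) now give $|P_k| \leq D\,\E[\|\bm{m}_k\|] \leq DS$ and $|Q_k| \leq DG$.
\end{proof}

\begin{lem}\label{lem:tel}
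Assume \eqref{mono}, let $\beta_{1k} = \beta_1$, and let $(\alpha_k)_{k \geq 1}$ be nonincreasing. Then, for all integers $0 \leq n < K$,
\begin{align*}
\sum_{k=n+1}^K P_k \leq \frac{U(1-\beta_1^{K+1})}{\eta_K} + \frac{V}{2}\sum_{k=n+1}^K \frac{\eta_k}{1-\beta_1^{k+1}}.
\end{align*}
\end{lem}

\begin{proof}
Fix $i \in [d]$. For $k \geq 1$, put $x_k := \theta_{k,i} - \theta_i$, $y_k := \tilde{D} - x_k^2 \in [0,\tilde{D}]$, and
\begin{align*}
w_k := \frac{(1-\beta_1^{k+1})\sqrt{\hat{v}_{k,i}}}{\alpha_k} = \frac{(1-\beta_1^{k+1})\sqrt{v_{k,i}}}{\eta_k}.
\end{align*}
The first expression shows that $(w_k)$ is positive and nondecreasing. Squaring the update $x_{k+1} = x_k - m_{k,i}/w_k$ gives $2m_{k,i}x_k - m_{k,i}^2/w_k = w_k(y_{k+1} - y_k)$. Therefore
\begin{align*}
\sum_{k=n+1}^K \left(2m_{k,i}x_k - \frac{m_{k,i}^2}{w_k}\right)
= w_K y_{K+1} - w_{n+1}y_{n+1} - \sum_{k=n+2}^K (w_k - w_{k-1})y_k
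\leq w_K\tilde{D}.
\end{align*}
Since $v_{k,i}$ is a convex combination of $0, g_{0,i}^2, \ldots, g_{k,i}^2$, we have $v_* \leq v_{k,i} \leq M$. The second expression for $w_k$ thus yields
\begin{align*}
\sum_{k=n+1}^K m_{k,i}x_k
\leq \frac{\tilde{D}\sqrt{M}(1-\beta_1^{K+1})}{2\eta_K}
+ \frac{1}{2\sqrt{v_*}}\sum_{k=n+1}^K \frac{\eta_k\, m_{k,i}^2}{1-\beta_1^{k+1}}.
\end{align*}
Sum over $i$, take expectations, and use $\E[\|\bm{m}_k\|^2] \leq S^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
\begin{proof}
We have $v_* \leq v_{0,1} \leq g_{0,1}^2 \leq M$ and $\beta_1 < 1$, so $DG \leq DS \leq C_1$. The terms $C_2, \ldots, C_5$ are nonnegative, and Lemma \ref{lem:cs} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}\label{pf:dim}
\begin{proof}
Again $v_* \leq M$, and $k^{b_1}/(k^{b_1}-1) \geq 1$, so $DG \leq DS \leq D_1$. The terms $D_2, \ldots, D_5$ are nonnegative, and Lemma \ref{lem:cs} applies.
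\end{proof}

\subsection{Proof of Theorem \ref{thm:avgc}}\label{pf:avgc}
\begin{proof}
Take $n = 0$ in Lemma \ref{lem:tel}, use $\alpha\sqrt{1-\beta_2} \leq \eta_k \leq \alpha$ and $1-\beta_1^{k+1} \geq 1-\beta_1$, and divide by $K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:avgd}}\label{pf:avgd}
\begin{proof}
Put $\delta := 1-\beta_1$ and $n := \lfloor \delta K \rfloor < K$. From $1-\beta_1^{k+1} = \delta\sum_{j=0}^k \beta_1^j \geq \delta(k+1)\beta_1^{k+1}$, we get
\begin{align*}
\frac{1}{1-\beta_1^{k+1}} = 1 + \frac{\beta_1^{k+1}}{1-\beta_1^{k+1}} \leq 1 + \frac{1}{\delta(k+1)}.
\end{align*}
For $n < k \leq K$, we have $\eta_k \leq K\eta_K/k$ and $1/k \leq 1/(\delta K)$. Together with $\sum_{k \geq 1} 1/(k(k+1)) = 1$, these give
\begin{align*}
\sum_{k=n+1}^K \frac{\eta_k}{1-\beta_1^{k+1}}
\leq K\eta_K \sum_{k=n+1}^K \left(\frac{1}{k} + \frac{1}{\delta k(k+1)}\right)
\leq \frac{2K\eta_K}{\delta}.
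\end{align*}
Apply Lemma \ref{lem:cs} to the steps $k \leq n$ and Lemma \ref{lem:tel} to the others. Then
\begin{align*}
\sum_{k=1}^K P_k \leq \delta K DS + \frac{U}{\eta_K} + \frac{VK\eta_K}{\delta},
\end{align*}
and division by $K$ gives the claim.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}\label{pf:cor}
\begin{proof}
In every row, Lemma \ref{lem:cs} gives $\bar{Q}_K \leq DG \leq C_5$, which implies the second inequality in \eqref{target}.

For the first row, Theorem \ref{thm:avgc} gives $\bar{P}_K \leq R_K$. In the other three rows, $\eta_k$ equals
\begin{align*}
\alpha k^{-b_2/2}, \qquad k^{-a}\sqrt{1-\beta_2^{k+1}}, \qquad k^{-a-b_2/2},
\end{align*}
respectively. In each case $(\alpha_k)_{k\geq1}$ is nonincreasing and $(k\eta_k)_{k\geq1}$ is nondecreasing. Substitute $\eta_K$ into Theorem \ref{thm:avgd}, using $\sqrt{1-\beta_2}\,K^{-a} \leq \eta_K \leq K^{-a}$ in the middle case. This gives $\bar{P}_K \leq R_K + (1-\beta_1)DS \leq R_K + C_4$. Since $\beta_1 < 1$, the first inequality in \eqref{target} follows in all four rows.
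\end{proof}

\end{document}
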